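# The Number of Penalty Updates of an Inner Approximation Method for a Reverse Convex Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inner approximation method with penalty functions of Yamada, Tanino and Inuiguchi for reverse convex programming in $R^n$, $n\ge2$. Under a regularity assumption, the method is known to update its penalty parameter finitely often. We measure that assumption by a margin $\delta$ and show that, with the dimension and the other constants fixed, the worst-case number of updates is $\Theta(\delta^{-(n-1)/2})$. If the method uses extreme optimal solutions of its auxiliary problem, no initialization with few points avoids the lower bound. On one problem with least exact penalty parameter below 3, every run started from $m$ points makes at least $(10^{-7}/\delta)^{(n-1)/2}-m$ updates, however large the initial parameter is.

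**Keywords:** Global Optimization, Reverse Convex Programming Problem, Inner Approximation Method, Exact Penalty Parameter, Lower Bound

## 1 Introduction

This paper concerns the minimization of a convex function over $Y\setminus\operatorname{int}X$, where $Y$ is closed and convex and $X$ is compact and convex. Yamada, Tanino and Inuiguchi [9] proposed a method that approximates $X$ from inside by polytopes and solves a penalized convex problem for each facet. Whenever the selected solution violates the constraints of its subproblem, the penalty parameter is multiplied by a constant $B>1$. In [10] they proved, under assumption (A5) below, that only finitely many such updates occur. They concluded that a sufficiently large initial parameter need not be replaced. Their proof uses compactness and gives no bound on the number of updates. A recent boundedness theorem of Bigi and Tomassini [2], for the same kind of rule in semi-infinite programming, is also qualitative.

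In this paper, we determine how far the finiteness theorem of [10] can be improved. Assumption (A5) holds exactly when a certain margin is positive. For problems with margin at least $\delta$ we prove the following.

- The number of updates is at most $(C/\delta)^{(n-1)/2}$ plus a logarithmic term, where $C$ depends only on scale constants of the data and the initial polytope. For fixed $n$ this order is attained (Theorem 4.1 and Proposition 5.1).
- Suppose that each new point is an extreme optimal solution of the auxiliary problem that defines it. For each $\delta\le10^{-7}$ there is one problem on which *every* initial set $V_1$ and *every* initial parameter lead to at least $(10^{-7}/\delta)^{(n-1)/2}-|V_1|$ updates (Theorem 5.2). This is the main result. The final parameter can be doubly exponential in $n$, although the least exact penalty parameter is below 3.
- Under the same rule for new points, (A5) cannot be replaced by the existence of an exact penalty parameter. On a planar problem that has one, the parameter diverges from every initialization (Theorem 5.3).

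Exactness of a penalty function is classically tied to the existence of multipliers (Bertsekas [1]). A facet tangent to $Y$ can therefore force an update. One might expect such facets to disappear when the initial polytope is perturbed. Our construction shows that the method can be made to build them itself, unless it makes a nearby update first.

The exponent $(n-1)/2$ comes from polyhedral approximation (Dudley [6], Bronshtein and Ivanov [3]). Our counting lemma follows the idea of passing to an outer parallel body, which is used there and in Kamenev's analysis of adaptive schemes (see [7]). Pirani [8] gives related upper bounds for cutting-plane methods in d.c. programming, and notes that sharpness for uniform approximation does not give a lower bound along the path of the algorithm. Our lower bounds hold along the path and count only iterations with an update.

Section 2 states the problem and Section 3 the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 shows that a different update test avoids the excessive growth.

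We write $U$ for the closed Euclidean unit ball, $e^n$ for the last coordinate vector, and $[a]_+=\max\{0,a\}$. For a convex set $X$, we denote its polar set by $X^\circ$, its normal cone at $y$ by $N_X(y)$, and its support function by $\sigma_X(w)=\sup_{x\in X}\langle w,x\rangle$. The vertex set of a polytope $S$ is $V(S)$.

## 2 A Reverse Convex Programming Problem

Let $n\ge2$ and consider

$$(RCP)\quad\begin{cases}\text{minimize}& f(x),\\ \text{subject to}& x\in Y\setminus\operatorname{int}X,\end{cases}$$

where $f:R^n\to R$ is convex. As in [10], we assume the following throughout.

(A1) $Y\setminus\operatorname{int}X\ne\emptyset$.

(A2) Some level set $\{x:f(x)\le\alpha\}$ is nonempty and compact.

(A3) $X=\{x:p(x)\le0\}$ is compact and $Y=\{x:r(x)\le0\}$, where $r=\max_{j=1,\dots,t_Y}r_j$ and $p,r_j:R^n\to R$ are convex. Moreover, $r(x_Y)<0$ for some $x_Y$.

(A4) $p(0)<0$, $0\in Y$, and $0$ minimizes $f$ over $Y$.

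All level sets of $f$ are then compact, and the optimal value $f^*$ is attained. The last assumption of [10] is imposed only where stated.

(A5) $\{y:\langle w,y-x\rangle\ge0\}\cap\operatorname{int}Y\neq\emptyset$ for all $x\in(\operatorname{bd}X)\cap Y$ and $w\in\partial p(x)$.

Define the *margin* by

$$\Delta=\inf\{\sigma_X(w)-\langle w,y\rangle:\ y\in X\cap Y,\ w\in N_Y(y),\ \|w\|=1\},$$

with $\inf\emptyset=+\infty$. It is the least depth of a cap cut from $X$ by a hyperplane that supports $Y$ at a point of $X$.

**Lemma 2.1** *Assumption (A5) holds if and only if $\Delta>0$.*

**Proof.** The pairs $(y,w)$ in the definition form a compact set, and the function minimized is continuous and nonnegative. Hence $\Delta=0$ if and only if $N_X(y)\cap N_Y(y)$ contains a nonzero vector for some $y\in X\cap Y$. Such a point $y$ lies in $\operatorname{bd}X$. At a boundary point, $\partial p(y)$ generates $N_X(y)$ and does not contain $0$, because $p(0)<0$. Finally, since $\operatorname{int}Y\ne\emptyset$, a nonzero $w$ belongs to $N_Y(y)$ if and only if $\{x:\langle w,x-y\rangle\ge0\}$ misses $\operatorname{int}Y$. □

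We use the penalty functions with exponent one, as in Section 5 of [10]:

$$\theta_v(x)=\sum_{j=1}^{t_Y}[r_j(x)]_++[1-\langle v,x\rangle]_+,\qquad F_{v,\mu}(x)=f(x)+\mu\theta_v(x).$$

The function $\min_{v\in X^\circ}\theta_v$ vanishes exactly on the feasible set. The corresponding *least exact penalty parameter* (cf. Dolgopolik [5]) is

$$\mu^*=\inf\{\mu\ge0:\ F_{v,\mu}(x)\ge f^*\text{ for all }x\in R^n,\ v\in X^\circ\}.$$

The infimum is attained if it is finite.

**Lemma 2.2** *If $f$ is a positive definite quadratic form and $\{x:f(x)\le f^*\}\subset X$, then $\mu^*\le2f^*$.*

**Proof.** We have $f^*>0$ because $0$ is infeasible. Put $t=(f(x)/f^*)^{1/2}$. Then $x\in tX$, so $\langle v,x\rangle\le t$ for $v\in X^\circ$. Hence $F_{v,2f^*}(x)\ge f^*(t^2+2(1-t))\ge f^*$. □

## 3 An Inner Approximation Method Using Penalty Functions

### 3.1 The Algorithm

The method of [9, 10] can be stated as follows.

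**Algorithm IA-P**

**Initialization.** Choose $\mu_1>0$, $B>1$ and a finite set $V_1\subset X$ with $0\in\operatorname{int}(\operatorname{co}V_1)$. Set $k=1$.

**Step 1.** Let $S_k=\operatorname{co}V_k$. Find a pair $(v^k,x(k))$ that minimizes $F_{v,\mu_k}(x)$ over $v\in V(S_k^\circ)$ and $x\in R^n$.

**Step 2.**

a. If $x(k)$ is feasible for $(RCP)$, stop.

b. Otherwise, find an optimal solution $z^k$ and the optimal value $\omega_k$ of

$$\text{minimize }\ \max\{p(x),\,1-\langle v^k,x\rangle\}\ \text{ over }x\in R^n.\tag{1}$$

Set $V_{k+1}=V_k\cup\{z^k\}$ if $\omega_k<0$, and $V_{k+1}=V_k$ otherwise. Set $\mu_{k+1}=B\mu_k$ if $\theta_{v^k}(x(k))>0$, and $\mu_{k+1}=\mu_k$ otherwise. Increase $k$ by one and return to Step 1.

Let $(P_k)$ be the problem of minimizing $f$ over $Y\setminus\operatorname{int}S_k$. Each of its feasible points satisfies $\theta_v(x)=0$ for some $v\in V(S_k^\circ)$. Therefore

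$$f(x(k))+\mu_k\theta_{v^k}(x(k))\le\min(P_k)\le f^*.\tag{2}$$

Call iteration $k$ *exact* if $\theta_{v^k}(x(k))=0$, and *inexact* otherwise. By (2), an iteration that stops is exact. Hence the number $N$ of inexact iterations equals the number of updates, and $\sup_k\mu_k=\mu_1B^N$. Theorem 5.2 of [10] states that $N<\infty$ under (A5), with $f$ and the $r_j$ taken to be differentiable.

### 3.2 Progress of the Inner Approximation

Fix positive constants $\rho,R,L,\kappa$ such that:

- $\rho U\subset S_1$;
- $RU$ contains $X$, $x_Y$ and $\{x:f(x)\le f^*\}$;
- $f$ is $L$-Lipschitz on $2RU$;
- $\kappa\le\min\{1,-p(0),-r(x_Y)\}$.

Put $\gamma=\kappa\rho/(2R)$ and $C=2^{16}R/\gamma^3$. The selected facet has unit normal $w^k$, distance $d_k$ from the origin, and gap $g_k$ to $X$, given by

$$w^k=\frac{v^k}{\|v^k\|},\qquad d_k=\frac1{\|v^k\|}=\sigma_{S_k}(w^k),\qquad g_k=\sigma_X(w^k)-d_k.$$

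Thus $\rho\le d_k\le d_k+g_k\le R$. Inequality (2) and the next three lemmas use neither (A5) nor the rule that generates the positive numbers $\mu_k$.

**Lemma 3.1** *Whenever Step 2b is executed,*

$$\frac{\kappa g_k}{2(d_k+g_k)}\le-\omega_k\le\frac{g_k}{d_k}\qquad\text{and}\qquad\langle w^k,z^k\rangle\ge d_k+\gamma g_k.$$

**Proof.** Take $\hat x\in X$ with $\langle w^k,\hat x\rangle=d_k+g_k$, and put $t=g_k/(2(d_k+g_k))$. Then

$$p((1-t)\hat x)\le-\kappa t,\qquad1-\langle v^k,(1-t)\hat x\rangle=-\frac{g_k}{2d_k}\le-\kappa t.$$

Hence $\omega_k\le-\kappa t\le0$ and $z^k\in X$. It follows that $\kappa t\le-\omega_k\le\langle v^k,z^k\rangle-1\le g_k/d_k$. Multiplying by $d_k$ and using $d_k\kappa t\ge\gamma g_k$ gives the last assertion. □

**Lemma 3.2** *For every $\delta>0$, at most $(C/\delta)^{(n-1)/2}$ iterations execute Step 2b with $g_k>\delta/2$.*

**Proof.** Let $a=2^{-j}R$ with $j\ge1$, and consider the iterations that execute Step 2b with $a<g_k\le2a$. Each of them adds $z^k$ to $V_k$. Put

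$$W_k=\{x\in z^k+RU:\ \langle w^k,x-z^k\rangle>R-\gamma a\}.$$

By Lemma 3.1, every $x\in W_k$ satisfies

$$\langle w^k,x\rangle>d_k+R\ge\sigma_X(w^k)+R-2a.$$

Thus $W_k$ lies in $S_{k+1}+RU$ and misses $S_k+RU$, so these caps are disjoint. They all lie in the shell $(X+RU)\setminus(X+(R-2a)U)$.

Let $\nu_n$ be the volume of $U$. The coefficients of Steiner's polynomial are monotone under inclusion, and $X\subset RU$. Hence the shell has volume at most

$$\nu_n\big((2R)^n-(2R-2a)^n\big)\le2an\nu_n(2R)^{n-1}.$$

The closure of $W_k$ contains a cone of height $\gamma a$ and base radius $(\gamma aR)^{1/2}$. So $W_k$ has volume at least $(\gamma a/n)\nu_{n-1}(\gamma aR)^{(n-1)/2}$. Since $\nu_n\le2\nu_{n-1}$, there are at most $(4n^2/\gamma)(4R/(\gamma a))^{(n-1)/2}$ caps.

Summing this geometric series over $a>\delta/4$ gives at most $(16n^2/\gamma)(16R/(\gamma\delta))^{(n-1)/2}$. The lemma follows from $16n^2/\gamma\le(64/\gamma)^{n-1}$. □

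**Lemma 3.3** *If $N<\infty$, $y\in Y$ and $f(y)<f^*$, then $y\in\operatorname{int}S_k$ for some $k$.*

**Proof.** Otherwise (2) gives $f(x(k))\le f(y)<f^*$ for all $k$, so the algorithm never stops. At each exact iteration, $x(k)$ lies in the compact set $\{x\in Y:f(x)\le f(y)\}\subset\operatorname{int}X$, and $\langle w^k,x(k)\rangle\ge d_k$. Hence $g_k$ is at least the positive distance from this set to $\operatorname{bd}X$. By Lemma 3.2 only finitely many iterations are exact. This contradicts $N<\infty$. □

## 4 An Upper Bound for the Number of Penalty Updates

In this section we assume (A5). Let $0<\delta\le\min\{\Delta,R\}$ and $\Lambda=192R^2L/(\kappa\delta)$.

**Lemma 4.1** *If $g_k\le\delta/2$ and $\mu_k\ge\Lambda$, then iteration $k$ is exact.*

**Proof.** Write $x=x(k)$, $w=w^k$, $d=d_k$ and $\theta=\theta_{v^k}(x)$. Put $K=3R/\kappa$, so that $\Lambda=64KRL/\delta$. Suppose that $\theta>0$.

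By (2), $x\in RU$ and $\mu_k\theta\le f^*-f(x)\le2RL$. Hence $K\theta\le\delta/32$. The point $x'=(\kappa x+\theta x_Y)/(\kappa+\theta)$ belongs to $Y$, because $r(x)\le\theta$ and $r(x_Y)\le-\kappa$. Since $d-\langle w,x\rangle\le R\theta$, we have

$$\|x'-x\|\le2R\theta/\kappa\le K\theta,\qquad d-\langle w,x'\rangle\le K\theta.$$

Let $\alpha=\delta/(16R)$. If $\langle w,x'\rangle\ge d$, put $y=x'$. Otherwise, let $y$ maximize

$$\langle w,y\rangle-\alpha\|y-x'\|\quad\text{over }\{y\in Y:\langle w,y\rangle\le d\}.\tag{3}$$

The maximum is attained because the objective tends to $-\infty$ at infinity on this closed set. In both cases, $\alpha\|y-x'\|\le\langle w,y-x'\rangle\le K\theta$. Therefore $\|y-x\|\le2K\theta/\alpha\le R$, and

$$f(y)\le f(x)+\Lambda\theta/2<F_{v^k,\mu_k}(x)\le f^*.$$

Since $y\in Y$, this shows that $y\in\operatorname{int}X$. It also shows that $\langle w,y\rangle<d$, for otherwise $F_{v^k,\mu_k}(y)=f(y)$ would contradict the minimality of $x$.

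Thus $y$ solves (3) and the linear constraint is inactive. The optimality condition gives $w'\in N_Y(y)$ with $\|w'-w\|\le\alpha\le1/16$. By the definition of $\Delta$,

$$\frac{15}{16}\delta\le\sigma_X(w')-\langle w',y\rangle\le\sigma_X(w)-\langle w,y\rangle+2R\alpha\le\frac\delta2+\frac\delta{32}+\frac\delta8.$$

This is a contradiction. □

**Theorem 4.1** *Under (A5), every run of Algorithm IA-P satisfies*

$$N\le(C/\delta)^{(n-1)/2}+\big\lceil[\log_B(\Lambda/\mu_1)]_+\big\rceil.$$

**Proof.** The second term bounds the number of updates with $\mu_k<\Lambda$. Every other update has $g_k>\delta/2$ by Lemma 4.1, so Lemma 3.2 applies. □

**Corollary 4.1** *Assume (A5) and fix $n$ and $R$. There is an initial set with $O(\delta^{-(n-1)/2})$ points for which $N=0$ whenever $\mu_1\ge\Lambda$.*

**Proof.** By [3], for $0<a\le R$ a convex body in $RU$ is within Hausdorff distance $a$ of a polytope with $O((R/a)^{(n-1)/2})$ vertices. Apply this to $X$ with $a=\delta/4$. Project the vertices onto $X$, and add $n+1$ points of $X$ that surround the origin. Then $g_k\le\delta/2$ for all $k$, and Lemma 4.1 applies. □

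## 5 A Lower Bound for the Number of Penalty Updates

Throughout this section,

$$f(x)=\|x\|^2+\varepsilon x_n^2\quad(\varepsilon>0),\qquad t_Y=1,\qquad r(x)=\|x\|^2-1,\tag{4}$$

so that $Y=U$. The optimal solution set of (1) is nonempty, compact and convex. Where stated, we use the following selection rule.

(E) In Step 2b, $z^k$ is an extreme point of the optimal solution set of (1).

All other ties may be broken arbitrarily.

### 5.1 A Constraint That Forces an Update

**Lemma 5.1** *If $v^k=u$, where $\|u\|=1$ and $0<|u_n|<1$, then iteration $k$ is inexact.*

**Proof.** The only zero of $\theta_u$ is $u$. The gradient $\nabla f(u)=2u+2\varepsilon u_ne^n$ is not parallel to $u$. So there is a unit vector $e\perp u$ with $\langle\nabla f(u),e\rangle<0$. For every $\mu>0$ and all small $t>0$,

$$F_{u,\mu}(u+te)=f(u+te)+\mu t^2<f(u).$$

Hence $x(k)\neq u$. □

For a unit vector $u$ and $0<\tau\le1/10$, put $\eta(x)=\langle u,x\rangle-1$ and $\xi(x)=x-\langle u,x\rangle u$. The hyperplane $H=\{x:\eta(x)=0\}$ is tangent to $Y$ at $u$. Define

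$$q_{u,\tau}(x)=\frac1{100}\Big(\tau\|\xi(x)\|+\max\{\eta(x),4\eta(x)\}-\tau^2\Big),$$

$$T_{u,\tau}=\Big\{x:\ q_{u,\tau}(x)\le0,\ \ \eta(x)+\frac\tau2\|\xi(x)\|>0\Big\}.$$

The convex function $q_{u,\tau}$ has kinks along $H$ and along the line spanned by $u$. These kinks will hold the points $z^k$ in place.

**Lemma 5.2**

(i) *Every $x\in T_{u,\tau}$ satisfies $q_{u,\tau}(x)>-\tau^2/100$, $\|x-u\|\le3\tau$ and $\|x\|^2\le1+5\tau^2$.*

(ii) *The function $q_{u,\tau}$ is $(1/20)$-Lipschitz, and it is nonpositive on $(1+\tau^2/10)U$.*

(iii) *If $\|u-u'\|\ge10\max\{\tau,\tau'\}$, then $T_{u,\tau}\cap T_{u',\tau'}=\emptyset$, and $q_{u',\tau'}\le-\tau^2/10$ on $T_{u,\tau}$.*

**Proof.** (i) On $T_{u,\tau}$ we have

$$\tau\|\xi\|/2<\tau\|\xi\|+\max\{\eta,4\eta\}\le\tau^2.$$

This gives the first inequality, as well as $\|\xi\|<2\tau$ and $-\tau^2<\eta\le\tau^2/4$. The other two inequalities follow.

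(ii) The Lipschitz constant is at most $(\tau+4)/100$. On $U$ we have $\eta\le-\|\xi\|^2/2$, so $100q_{u,\tau}\le\tau\|\xi\|-\|\xi\|^2/2-\tau^2\le-\tau^2/2$. Combine the two facts.

(iii) Disjointness follows from (i). Let $m=\max\{\tau,\tau'\}$, $x\in T_{u,\tau}$ and $t=\|x-u'\|$. Then $t\ge7m$ and

$$\langle u',x\rangle-1=\tfrac12(\|x\|^2-1-t^2)\le\tfrac12(5m^2-t^2)<0.$$

Therefore $100q_{u',\tau'}(x)\le mt+\frac12(5m^2-t^2)\le-15m^2$. □

**Theorem 5.1** *Let $f$ and $Y$ be given by (4), and write $q=q_{u,\tau}$ and $T=T_{u,\tau}$. Assume that:*

(B1) *$p\ge q$ on $R^n$, and $p=q$ on an open set containing $T$;*

(B2) *$0<|u_n|<1$ and $f(u)<f^*$;*

(B3) *$|f(x)-f(y)|\le\tau^2/100$ for all unit vectors $x,y$ within distance $\tau$ of $u$.*

*Then, in every run with (E) and $N<\infty$, the set $T$ contains a point of $V_1$ or the point $z^k$ of an inexact iteration.*

**Proof.** Suppose that it contains neither. By Lemma 3.3, $u\in\operatorname{int}S_j$ for some $j$, so some point of $V_j$ has $\eta>0$. Since $q\le0$ on $X$, this point lies in $T\setminus H$.

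Let $k$ be the first iteration that adds a point $z=z^k$ of $T\setminus H$. This iteration is exact, and

$$V_k\cap T\subset H.\tag{5}$$

We shall show that $v^k=u$, contrary to Lemma 5.1.

*(a) The selected facet is close to $H$.* Every subgradient of $q$ has the form $(cu+\zeta)/100$ with $1\le c\le4$, $\zeta\perp u$ and $\|\zeta\|\le\tau$. In particular, it is nonzero. Since $p=q$ near $z$ and $v^k\ne0$, the optimality condition for (1) shows that

$$q(z)=1-\langle v^k,z\rangle=\omega_k,$$

and that $v^k$ is a positive multiple of an element of $\partial q(z)$.

Suppose that $\xi(z)\ne0$. Since also $\eta(z)\ne0$, the function $q$ is differentiable at $z$, with $c=1$ or $c=4$. Near $z$, it is constant on the line through $z$ with direction $\xi(z)/\|\xi(z)\|-(\tau/c)u$. This direction is orthogonal to $\nabla q(z)$, and hence to $v^k$. So $z$ is the midpoint of a segment of optimal solutions of (1), contrary to (E).

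Hence $\xi(z)=0$. Since $z\in T$, we get $\eta(z)>0$ and $c=4$. We can therefore write

$$v^k=\frac{u+\zeta}{1+b},\qquad\zeta\perp u,\qquad\|\zeta\|\le\frac\tau4,\qquad b>-1.$$

By Lemma 5.2(i), $(1+\eta(z))/(1+b)=1-q(z)<1+\tau^2/100$. Thus $1+b>1-\tau^2/100$, and

$$d_k=\frac{1+b}{\sqrt{1+\|\zeta\|^2}}>\Big(1-\frac{\tau^2}{100}\Big)\Big(1-\frac{\tau^2}{32}\Big)>1-\frac{\tau^2}{24}.\tag{6}$$

*(b) An upper bound for $b$.* Exactness gives $d_k\le\langle w^k,x(k)\rangle\le\|x(k)\|\le1$. Hence $1+b\le\sqrt{1+\|\zeta\|^2}$, and

$$b\le\|\zeta\|^2/2\le\tau\|\zeta\|/8.\tag{7}$$

*(c) A lower bound for $b$.* Let $\bar x=x(k)/\|x(k)\|$. Then $\langle w^k,\bar x\rangle\ge d_k$, so $\|\bar x-w^k\|^2<\tau^2/12$ by (6). Also $\|w^k-u\|\le\|\zeta\|\le\tau/4$. Thus $\|\bar x-u\|<\tau$.

Choose a unit vector $e\perp u$ with $\zeta=\|\zeta\|e$, and put

$$\bar y=\frac{u+\tau e/2}{\|u+\tau e/2\|},\qquad y=\Big(1-\frac{\tau^2}{20}\Big)\bar y\in Y.$$

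We have $\|\bar y-u\|\le\tau/2$ and $f(\bar x)\ge1$. Moreover, $(1-\tau^2/20)(1+\tau^2/200)<1-\tau^2/24$. So (B3), (6) and (2) give

$$f(y)\le\Big(1-\frac{\tau^2}{20}\Big)^2\Big(1+\frac{\tau^2}{100}\Big)f(\bar x)<d_k^2f(\bar x)\le f(x(k))\le\min(P_k).$$

It follows that $y\in S_k$. Hence some $z'\in V_k$ satisfies

$$\langle u+\tau e/2,z'\rangle\ge\langle u+\tau e/2,y\rangle=\Big(1-\frac{\tau^2}{20}\Big)\sqrt{1+\frac{\tau^2}4}>1+\frac{\tau^2}{14}.$$

The last step uses $\sqrt{1+\tau^2/4}\ge1+\tau^2/8-\tau^4/128$ and $\tau\le1/10$. Equivalently,

$$\eta(z')+\frac\tau2\langle e,\xi(z')\rangle>\frac{\tau^2}{14}.$$

Since $z'\in X$, this shows that $z'\in T$. By (5), $\eta(z')=0$, and so $\langle e,\xi(z')\rangle>\tau/7$. The inequality $\langle v^k,z'\rangle\le1$ now yields

$$b\ge\tau\|\zeta\|/7.\tag{8}$$

Together, (7) and (8) force $\zeta=0$ and $b=0$. Thus $v^k=u$. □

### 5.2 Problems Satisfying Assumption (A5)

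Let $0<\delta\le10^{-7}$, $\tau=\sqrt{800\delta}$ and $\varepsilon=8\delta=\tau^2/100$.

In the open ball of $R^{n-1}$ with center $(0,\dots,0,1/4)$ and radius $1/4$, take a maximal set of points with mutual distances at least $10\tau$. The balls of radius $10\tau$ around these points cover the open ball, so there are at least $(40\tau)^{-(n-1)}$ points. Let $A$ be their image under $y\mapsto(\sqrt{1-\|y\|^2},y)$. The elements of $A$ are unit vectors $u$ with $0<u_n<1/2$ and mutual distances at least $10\tau$, and

$$|A|\ge(10^{-7}/\delta)^{(n-1)/2}.$$

Denote by $(RCP_\delta)$ the problem given by (4) and

$$p(x)=\max\Big\{\|x\|-2,\ \ x_n-1+2\delta,\ \ \max_{u\in A}q_{u,\tau}(x)\Big\}.\tag{9}$$

**Lemma 5.3** *Problem $(RCP_\delta)$ satisfies (A1)–(A5), with $\Delta\ge\delta$, $f^*>1+2\delta$ and $\mu^*<3$. Its optimal solution is unique and lies in $\operatorname{int}Y$. One can take $R=2$, $L=9$ and $\kappa=1/100$.*

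**Proof.** By Lemma 5.2(ii),

$$\{x:\|x\|\le1+80\delta,\ x_n\le1-2\delta\}\subset X\subset2U.\tag{10}$$

The point $x^*=(1-2\delta)e^n\in\operatorname{int}Y$ has $p(x^*)=0$, so it is feasible. Suppose that $f(x)\le f(x^*)=(1+8\delta)(1-2\delta)^2$ and $x\ne x^*$. Then $\|x\|^2\le1+8\delta$ and $x_n<1-2\delta$, so $x\in\operatorname{int}X$. Hence $x^*$ is the unique optimal solution, and $f^*\ge(1+8\delta)(1-4\delta)>1+2\delta$. Lemma 2.2 gives $\mu^*<3$. Assumptions (A1)–(A4) and the stated constants follow directly, with $x_Y=0$.

For the margin, we must show that $\sigma_X(w)\ge1+\delta$ for every unit vector $w\in X$. If $w_n\le0$, then $(1+\delta)w\in X$ by (10). Otherwise write $w=(w',w_n)$ with $0<w_n\le1-2\delta$. Then $\|w'\|^2\ge2\delta$, so $t=\delta/\|w'\|^2\le1/2$. The point $x=((1+t)w',w_n)$ satisfies $\|x\|^2=1+(2+t)\delta$, and so belongs to $X$ by (10). Since $\langle w,x\rangle=1+\delta$, we obtain $\Delta\ge\delta$. Lemma 2.1 gives (A5). □

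**Theorem 5.2** *Let $n\ge2$ and $0<\delta\le10^{-7}$. For every choice of $V_1$, $\mu_1$ and $B$, every run of Algorithm IA-P on $(RCP_\delta)$ that follows (E) satisfies*

$$N\ge(10^{-7}/\delta)^{(n-1)/2}-|V_1|.$$

**Proof.** We may assume that $N<\infty$. Let $u\in A$. By Lemma 5.2(i), the first two terms of (9) are below $-1/10$ on $T_{u,\tau}$. By Lemma 5.2(iii), the terms belonging to other elements of $A$ are at most $-\tau^2/10$ there. All these terms are thus strictly below $q_{u,\tau}$ on $T_{u,\tau}$, and (B1) follows by continuity.

Condition (B2) holds because $f(u)<1+2\delta<f^*$. Condition (B3) holds because $1\le f\le1+\tau^2/100$ on the unit sphere.

By Theorem 5.1, each of the $|A|$ disjoint sets $T_{u,\tau}$ contains a point of $V_1$ or the point $z^k$ of an inexact iteration. Hence $|V_1|+N\ge|A|$. □

For example, take $\delta=10^{-9}$ and any initial simplex. Under (E), the final penalty parameter is at least

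$$\mu_1B^{\,10^{n-1}-n-1},$$

although $\mu^*<3$. Theorem 5.2 also shows that, under (E), the size of the initial set in Corollary 4.1 has the best possible order.

Rule (E) is used to cover all initial sets. The worst-case order does not depend on it.

**Proposition 5.1** *For $(RCP_\delta)$ there is an initial polytope $S_1\supset\frac12U$ from which every run, with or without (E), satisfies $N\ge(10^{-7}/\delta)^{(n-1)/2}$ for all $\mu_1$ and $B$.*

**Proof.** The compact convex set $G=\{x\in U:f(x)\le1+2\delta\}$ contains $A$ and $\frac12U$, and lies in $\operatorname{int}X$. Take a polytope $P\subset X$ with $G\subset\operatorname{int}P$, and put

$$S_1=\{x\in P:\langle u,x\rangle\le1\text{ for all }u\in A\}.$$

Then $G\subset S_1$ and $G\setminus\operatorname{int}S_1=A$. Moreover, $N_{S_1}(u)$ is the ray spanned by $u$ for each $u\in A$.

A point $x\in X$ with $\langle u,x\rangle>1$ lies in $T_{u,\tau}$, so it has this property for at most one $u\in A$. Hence, at any iteration $k\le|A|$, some $u\in A$ is still outside $\operatorname{int}S_k$, and $\min(P_k)<1+2\delta$. If this iteration were exact, $x(k)$ would be a point $u'\in G\setminus\operatorname{int}S_1=A$. From $v^k\in S_1^\circ$ and $\langle v^k,u'\rangle\ge1$ we would get $v^k=u'$, contrary to Lemma 5.1. So the first $|A|$ iterations are inexact. □

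Fix $n$, $\mu_1$ and $B$, and let $R=2$, $L=9$, $\kappa=1/100$ and $\rho=1/2$. By Theorem 4.1 and Proposition 5.1, the largest value of $N$ over all runs with these constants and $\Delta\ge\delta$ is $\Theta(\delta^{-(n-1)/2})$ as $\delta\to0$.

### 5.3 A Problem Violating Assumption (A5)

**Theorem 5.3** *There is a problem in $R^2$ satisfying (A1)–(A4), with $\mu^*<3$, on which every run of Algorithm IA-P that follows (E) has $\mu_k\to\infty$, for every choice of $V_1$, $\mu_1$ and $B$.*

**Proof.** Use (4) with $\varepsilon=10^{-6}$. For $i\ge1$ put

$$u^i=(\sin2^{-i},\cos2^{-i}),\qquad\tau_i=2^{-i}/30,\qquad q_i=q_{u^i,\tau_i},$$

and let $p(x)=\max\{\|x\|-2,\ \sup_iq_i(x)\}$. We have $p(0)=-1/100$, and $p$ is finite and convex by Lemma 5.2(ii).

We first show that $f(x)\le1+\varepsilon$ implies $x\in X$. Since $f(x)=(1+\varepsilon)\|x\|^2-\varepsilon x_1^2$, such a point satisfies $\|x\|^2\le1+\varepsilon x_1^2$. With $t=\|x-u^i\|$, we have $x_1^2\le2t^2+1800\tau_i^2$. Therefore

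$$\langle u^i,x\rangle-1=\tfrac12(\|x\|^2-1-t^2)\le\frac{\tau_i^2}{1000}-\frac{t^2}3,$$

and

$$100q_i(x)\le\tau_it-\frac{t^2}3+\frac{\tau_i^2}{250}-\tau_i^2<0.$$

As $\|x\|<2$, it follows that $x\in X$.

The points $u^i$ converge to $e^2$, and $q_i(u^i)\to0$. So $p(e^2)\ge0$ by Lemma 5.2(ii). Thus $e^2$ is feasible and $f^*=1+\varepsilon$. Assumptions (A1)–(A4) hold, and Lemma 2.2 gives $\mu^*<3$.

For $i<j$ we have $\|u^i-u^j\|\ge2\sin(2^{-i}/4)\ge10\tau_i$. By Lemma 5.2, the continuous function $\max\{\|x\|-2,\sup_{j\ne i}q_j(x)\}$ is strictly below $q_i$ on $T_{u^i,\tau_i}$. This gives (B1).

On the unit circle, $f(x)=1+\varepsilon-\varepsilon x_1^2$, which gives (B2). Unit vectors within distance $\tau_i$ of $u^i$ have $|x_1|\le31\tau_i$. Since $961\varepsilon<1/100$, (B3) holds as well.

If $N$ were finite, Theorem 5.1 would give a set of at most $|V_1|+N$ points meeting infinitely many disjoint sets. Hence $N=\infty$. □

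**Remark 5.1** The proofs in this section use only the positivity of $\mu_k$. The lower bounds on the number of inexact iterations therefore hold for every way of choosing the penalty parameters.

## 6 A Modified Update Test

By Remark 5.1, no update rule removes the inexact iterations. One can, however, decline to raise the parameter at most of them. The test below compares the violation with the error of the current facet. It is in the spirit of the steering rules of Byrd, Nocedal and Waltz [4].

**Theorem 6.1** *Assume that $\mu^*<\infty$. In Step 2b, replace the test $\theta_{v^k}(x(k))>0$ by*

$$\theta_{v^k}(x(k))>2|\omega_k|/\kappa.$$

*Then $\mu_k\le\max\{\mu_1,2B\mu^*\}$ for all $k$, and no update occurs if $\mu_1>2\mu^*$. The algorithm either stops at an optimal solution or generates a bounded sequence $\{x(k)\}$ whose accumulation points are all optimal. Neither (A5) nor (E) is required.*

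**Proof.** Write $\theta_k=\theta_{v^k}(x(k))$ and $\lambda=g_k/(d_k+g_k)$. Then $v=(1-\lambda)v^k\in X^\circ$ and $\theta_v(x(k))\le\theta_k+\lambda$. By (2) and the definition of $\mu^*$,

$$\mu_k\theta_k\le f^*-f(x(k))\le\mu^*(\theta_k+\lambda).$$

At an update, Lemma 3.1 gives $\theta_k>\lambda$, so $\mu_k\le2\mu^*$. This proves the assertions about $\mu_k$ and shows that there are finitely many updates.

If the algorithm stops, $x(k)$ is optimal by (2). Otherwise $g_k\to0$ by Lemma 3.2, and $\omega_k\to0$ by Lemma 3.1. Since the updates cease, $\theta_k\to0$. By (2) the sequence $\{x(k)\}$ is bounded, and any accumulation point $\bar x$ satisfies $f(\bar x)\le f^*$ and $\bar x\in Y$. Finally,

$$\sigma_X(w^k)-\langle w^k,x(k)\rangle\le g_k+R\theta_k\to0,$$

so $\bar x\notin\operatorname{int}X$. □

## 7 Conclusion

We have shown that the finiteness theorem of [10] has the sharp quantitative form $N=\Theta(\delta^{-(n-1)/2})$ in the worst case, with the dimension and the other constants fixed. A large initial parameter does not prevent Algorithm IA-P from making these updates. Under rule (E), avoiding all updates can require an initial polytope with as many vertices, in order of magnitude, as a uniform $\delta$-approximation of a general convex body. The conclusion of [10] remains valid in a weaker sense: if $\mu^*$ is finite, a parameter larger than $2\mu^*$ can be held fixed without losing convergence.

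We do not know whether a lower bound valid for all initial polytopes holds without (E), or for strictly convex $p$.
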